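\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Width-free generalization bounds for recurrent and weight-tied networks with optimal dependence on length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent network applies the same weight matrix at each of its $T$ time steps. We determine how its statistical complexity grows with $T$ when the width is unrestricted and only norms of the weights are controlled. For ReLU networks with spectral norms at most one and $(2,1)$-norms at most $b$, the Rademacher complexity on $n$ sequences is at most $\mathrm{poly}(b)\,T^{5/4}/\sqrt n$ up to logarithms, and the exponent $5/4$ cannot be lowered. The earlier bound for this class grows at least like $T^2$. Without weight sharing the exponent is at least $3/2$. For weight-tied feedforward networks of depth $T$, the optimal sample complexity grows like $\sqrt T$ under the $(2,1)$-norm and like $T$ under the Frobenius norm. If ReLU is replaced by tanh, the growth is at most polylogarithmic under either norm.
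\end{abstract}

\section{Introduction}
\label{sec:intro}

Recurrent neural networks process a sequence by iterating a single layer, so their number of parameters does not depend on the length of the sequence. Generalization bounds that count parameters take full advantage of this, but they deteriorate as the network gets wider. Norm-based bounds remain meaningful at any width, but the available ones pay a large power of the length. It has been unclear which power is necessary, and whether sharing weights helps at all when the width is unrestricted.

We answer these questions for the standard model
\begin{equation}\label{eq:rnn}
h_0=0,\qquad h_t=\sigma(Wh_{t-1}+Ux_t),\quad 1\le t\le T,\qquad F_\theta(x)=\ip{v}{h_T},
\end{equation}
where $\theta=(W,U,v)$ and the activation $\sigma$ acts on each coordinate. The central case is that of spectral norms at most one, where the network can remember the whole sequence and its state grows at most linearly. Spectral norms alone give no width-free bound for ReLU \citep{vardi2022}. Following \citet{bartlett2017}, one therefore also bounds the $(2,1)$-norm of each matrix, which is the sum of the Euclidean norms of its rows or of its columns. If $\|x_t\|\le1$, the output can be of order $T$, so $T/\sqrt n$ is the best rate one could hope for. The $(2,1)$-norm bound of \citet{chen2020} grows at least like $T^2/\sqrt n$.

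The correct rate is $T^{5/4}/\sqrt n$, for a reason that can be described informally. A neuron whose incoming and outgoing weights have norm $a$ changes the state at a relative rate $a^2$ per step. It can decide the output on its own once $a^2T$ is of order one. A bounded $(2,1)$-norm pays for about $\sqrt T$ such neurons, and each of them can store a label. This gives a lower bound of order $T(\sqrt T/n)^{1/2}$.

The harder direction is to show that about $\sqrt T$ neurons always suffice to reproduce the network. A natural approach is to sample neurons at random. A fresh sample at each step gives errors that form a martingale, but it takes a description of length proportional to $T$. We must therefore use one sample at all steps. Its errors then add up coherently, and any expansion caused by sampling is raised to the power $T$. We deal with both effects by keeping the linear part of the dynamics exact and sampling only the part of the signal that the activation removes.

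\paragraph{Contributions.}
We prove a width-free generalization bound for \eqref{eq:rnn} of order $T^{5/4}/\sqrt n$, for a family of monotone activations and for both conventions of the $(2,1)$-norm. We prove a matching lower bound for ReLU and extend both results to spectral norms other than one. The rate is unattainable if $W$ may change between steps, so no argument that ignores weight sharing can give it. For weight-tied networks of depth $T$ and every $p\in(0,2]$, we show that the optimal sample complexity under the $(2,p)$-norm grows like $T^{p/2}$ for ReLU, and at most polylogarithmically for tanh. To our knowledge, no width-free bound sublinear in the depth was known under these constraints. Our optimality claims concern $T$ and $n$. We do not determine the best polynomial in the norm budget.

\paragraph{Organization of the paper.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:rnn} gives the upper and lower bounds for recurrent networks. Section~\ref{sec:tied} treats weight-tied networks and compares our results with known ones, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the Appendix.

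\section{Related work}
\label{sec:related}

\paragraph{Generalization for networks with shared weights.}
\citet{koiran1998} bound the VC dimension of recurrent networks in terms of the length and the number of weights. Scale-sensitive bounds were given by \citet{zhang2018}, with a polynomial dependence on the width, and by \citet{tu2020}, in terms of matrix $1$-norms and the Fisher--Rao norm. Our setting is closest to that of \citet{chen2020}, who prove a parameter-counting bound and a $(2,1)$-norm bound under spectral constraints. The last step of our proof covers a finite-dimensional parameter set using the regularity of the output in the parameters. This argument is used for shared weights by \citet{chen2020} and \citet{marion2023}. We apply it after the width has been reduced.

\paragraph{Width-free bounds for feedforward networks.}
The bound of \citet{bartlett2017} is polynomial in the depth when the product of the spectral norms is bounded. Those of \citet{golowich2018} and \citet{sellke2023} involve the product of the Frobenius norms. The work closest to ours in technique is that of \citet{shamir2026}, who obtains a sample complexity linear in the depth under spectral and Frobenius constraints. He samples neurons by leverage scores and weight norms, treats the singular values above $1/2$ separately, and charges the sampling variance to the norm lost in each layer. Our proof uses these three ideas. His argument draws a new sample for each layer, so it does not benefit from shared weights.

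\paragraph{Stable reductions of dynamical systems.}
A gradient step on a smooth convex function is nonexpansive. This classical fact underlies the stability analysis of \citet{hardt2016} and the Lipschitz layers of \citet{meunier2022}, and it is what keeps our sampled networks stable. Sampling and reweighting the terms of a potential is also used in model reduction for mechanics \citep{farhat2015}. Our sampling probabilities combine those of spectral sparsification \citep{spielman2011} and approximate matrix multiplication \citep{drineas2006}.

\section{Generalization bounds for recurrent networks}
\label{sec:rnn}

Section~\ref{sec:setup} fixes notation. The upper bound is in Section~\ref{sec:upper} and the lower bounds are in Section~\ref{sec:lower}.

\subsection{Learning setup}
\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive universal constants that may change from line to line. An input is a sequence $x=(x_1,\dots,x_T)$ of vectors of arbitrary dimension. For $R\ge1$, let
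\[
\cX_R=\Big\{x:\sum_{t=1}^T\|x_t\|\le R\Big\},\qquad
\cX_{\rm seq}=\Big\{x:\max_t\|x_t\|\le1\Big\}\subseteq\cX_T .
\]
The Rademacher complexity of a parameter set $\Theta$ on an input set $\cX$ is
\[
\Rad_n(\Theta,\cX)=\sup_{x^1,\dots,x^n\in\cX}\E\sup_{\theta\in\Theta}\frac1n\sum_{i=1}^n\xi_iF_\theta(x^i),
\]
where the $\xi_i$ are independent uniform signs and the outer supremum also ranges over the input dimension. Consider a loss with values in $[0,M]$ that is $K_\ell$-Lipschitz in the prediction. With probability at least $1-\delta$ over $n$ i.i.d.\ examples, the risk of every $\theta\in\Theta$ exceeds its empirical risk by at most
\[
2K_\ell\Rad_n(\Theta,\cX)+M\sqrt{\log(1/\delta)/(2n)}
\]
\citep[see, e.g.,][]{bartlett2002}. We therefore state our results in terms of $\Rad_n$. Given a sample, $\|f\|_n^2=\frac1n\sum_if(x^i)^2$, and $\cN(\cdot,\varepsilon)$ is the covering number at radius $\varepsilon$ for this norm.

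\subsection{Generalization bound}
\label{sec:upper}

\paragraph{Model.}
The activation $\sigma$ is nondecreasing and $1$-Lipschitz, with $\sigma(0)=0$. We also assume that $|\sigma(u)-\sigma_0(u)|\le u^2$ for some positively homogeneous function $\sigma_0$. This holds for ReLU, leaky ReLU, ELU and tanh. Let
\[
\psi(u)=u-\sigma(u)
\]
be the part of the signal that the activation removes. It is also nondecreasing and $1$-Lipschitz.

Fix $p\in(0,2]$ and $b\ge1$. For a matrix $N$, set $|N|^{\rm col}=\sum_j\|N_{:,j}\|^p$ and $|N|^{\rm row}=\sum_j\|N_{j,:}\|^p$. Define
\[
\Theta^{\rm col}=\big\{(W,U,v)\text{ of any width}:\ \|W\|,\|U\|,\|v\|\le1,\quad |W|^{\rm col},|U|^{\rm col},|v^\top|^{\rm col}\le b\big\},
\]
and define $\Theta^{\rm row}$ in the same way. The case $p=1$ gives the two conventions for the $(2,1)$-norm, the row convention being that of \citet{bartlett2017}. The case $p=2$ bounds the squared Frobenius norms. From now on $\Theta$ is either of these sets, and
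\[
b_*=b^2\ \text{ if }\Theta=\Theta^{\rm col},\qquad b_*=b^{2+p/2}\ \text{ if }\Theta=\Theta^{\rm row}.
\]

\paragraph{Statistical analysis.}
We reduce the rank of the matrices, then the number of neurons, and then count parameters. The two reductions rest on an energy estimate. Write $z_t=Wh_{t-1}+Ux_t$.

\begin{proposition}[The dissipated energy is bounded]\label{prop:energy}
If $\|W\|,\|U\|\le1$ and $x\in\cX_R$, then $\|h_t\|\le\|z_t\|\le R$ for all $t$, and
\[
\sum_{t=1}^T\|\psi(z_t)\|^2\le\sum_{t=1}^T\ip{z_t}{\psi(z_t)}\le R^2,\qquad
\sum_{t=0}^{T-1}\big(\|h_t\|^2-\|Wh_t\|^2\big)\le R^2 .
\]
\end{proposition}

Removing from $W$ a part of norm $\varepsilon$ could a priori change the output by $\varepsilon RT$. The factor $T$ disappears when this part consists of the small singular values.

\begin{proposition}[Small singular values can be removed]\label{prop:rank}
Let $\theta=(W,U,v)\in\Theta$ and $\varepsilon\in(0,1/2]$. Let $W'$ and $U'$ be obtained from $W$ and $U$ by setting to zero all singular values at most $\varepsilon$. Then $|F_\theta(x)-F_{(W',U',v)}(x)|\le3\varepsilon R$ for all $x\in\cX_R$.
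\end{proposition}

The truncated network has a low-dimensional state, but it may still have any number of neurons. We approximate it by a \emph{reduced model}, meaning a function $x\mapsto\ip{w}{G(y_T)}$ where $y_t\in\R^k$, $y_0=0$,
\begin{equation}\label{eq:reduced}
y_t=AG(y_{t-1})+Bx_t,\qquad G(y)=y-\sum_{j=1}^m\psi_{\lambda_j}(\ip{u_j}{y})\,u_j,\qquad\psi_\lambda(s)=\frac{\psi(\lambda s)}{\lambda}.
\end{equation}
Let $\cM(k,m,\beta)$ be the class of reduced models with
\[
\|A\|,\|B\|,\|w\|\le1,\qquad\sum_{i=1}^k\|B_{i,:}\|\le\beta,\qquad\sum_{j=1}^mu_ju_j^\top\preceq\frac32I,\qquad\lambda_j\in(0,1].
\]
The map $G$ is a gradient step on a convex function with $\frac32$-Lipschitz gradient, so it is nonexpansive. Thus a sample of neurons that is accurate only to within a constant factor still gives dynamics with no expansion at all.

\begin{proposition}[One sample of neurons serves all time steps]\label{prop:sample}
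Let $\varepsilon\in(0,1/2]$ and
\[
k=\lceil4b\varepsilon^{-p}\rceil,\qquad\beta=b\varepsilon^{-\max(p-1,0)},\qquad m=\Big\lceil C\frac{b_*}{b}T^{p/2}\varepsilon^{-p}+Ck\log(2k)\Big\rceil .
\]
For every $\theta\in\Theta$ and every sample in $\cX_R$, some $\tilde F\in\cM(k,m,\beta)$ satisfies $\|F_\theta-\tilde F\|_n\le C\varepsilon R$.
\end{proposition}

The row convention needs an additional argument, because a neuron with small incoming weights may have large outgoing weights. We show that the coherent part of its sampling error is controlled by the incoming weights alone. The rest of the error accumulates only through its squared norm.

\begin{proposition}[Covering number of the reduced models]\label{prop:cover}
For every sample in $\cX_R$ and every $\varepsilon\in(0,1]$,
\[
\log\cN(\cM(k,m,\beta),\varepsilon R)\le C(k^2+km)\log\frac{2mTR}{\varepsilon}+\frac{C\beta^2\log(2k)}{\varepsilon^2}.
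\]
\end{proposition}

For $p=1$, both $k$ and $m$ are of order $1/\varepsilon$ up to logarithms. Their product therefore has the order $\varepsilon^{-2}$ needed for the rate $n^{-1/2}$.

\begin{theorem}[Generalization bound for recurrent networks]\label{thm:upper}
For every sample in $\cX_R$ and every $\varepsilon\in(0,1]$,
\begin{equation}\label{eq:entropy}
\log\cN(\{F_\theta:\theta\in\Theta\},\varepsilon R)\le\frac{Cb_*T^{p/2}}{\varepsilon^{\max(2p,2)}}\log^2\frac{2bTR}{\varepsilon}.
\end{equation}
If $p\le1$, then
\[
\Rad_n(\Theta,\cX_R)\le\frac{C\sqrt{b_*}\,R\,T^{p/4}}{\sqrt n}\log^2(2bTRn).
\]
In particular, for $p=1$,
\[
\Rad_n(\Theta,\cX_{\rm seq})\le\frac{C\sqrt{b_*}\,T^{5/4}}{\sqrt n}\log^2(2bTn),
\]
where $\sqrt{b_*}$ equals $b$ in the column convention and $b^{5/4}$ in the row convention.
\end{theorem}

Neither the width nor the input dimension appears, even inside the logarithms.

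\subsection{Matching lower bounds}
\label{sec:lower}

In this section $\sigma$ is the ReLU. The next proposition builds networks in which each weak neuron stores one label and takes about $\tau$ steps to transfer it to the output.

\begin{proposition}[Weak neurons store labels]\label{prop:memory}
Let $b\ge12$, $\tau\ge1$ and $m=\lfloor\tau^{p/2}\rfloor$. There are unit vectors $\bar x_1,\dots,\bar x_m$ in dimension at most $C\log(2\tau)$ and a number $\gamma_0\ge c\tau^{-2p/b}/\sqrt{\log(2\tau)}$ with the following property. For every $J\subseteq\{1,\dots,m\}$ there is $\theta_J\in\Theta^{\rm col}\cap\Theta^{\rm row}$ such that, for all $i$ and all $\alpha_1,\dots,\alpha_T\ge0$,
\[
F_{\theta_J}(\alpha_1\bar x_i,\dots,\alpha_T\bar x_i)=\gamma_0\mathbf 1_{i\in J}\sum_{t=1}^T\alpha_t\Big(1-\big(1-\tfrac1\tau\big)^{T-t+1}\Big).
\]
\end{proposition}

\begin{theorem}[Lower bound for recurrent networks]\label{thm:lower}
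For $b\ge12$ and $n\ge T$,
\[
\Rad_n(\Theta,\cX_{\rm seq})\ge\frac{c\,T^{1+p/4-2p/b}}{\sqrt{n\log(2T)}}.
\]
\end{theorem}

Take $p=1$. When $b\ge\max(12,\log T)$ is polylogarithmic in $T$, Theorems~\ref{thm:upper} and~\ref{thm:lower} agree up to logarithms. Taking $b$ to be a large constant shows that no bound $\phi(b)T^a/\sqrt n$ with $a<5/4$ holds, whatever the function $\phi$ and even with additional logarithmic factors.

By homogeneity of the ReLU, other spectral norms reduce to the case just treated. Let $\Theta_\rho=\{(\rho W,U,v):(W,U,v)\in\Theta\}$. The output scale of this class is $S=\sum_{s=0}^{T-1}\rho^s$. Its memory length is $\tau=\min(T,1/(1-\rho))$ if $\rho<1$, and $\tau=T$ otherwise.

\begin{corollary}[Other spectral norms]\label{cor:rho}
Let $p=1$, $\rho\ge1/2$, $b\ge\max(12,\log\tau)$ and $n\ge\tau$. Then
\[
\frac{c\,S\,\tau^{1/4}}{\sqrt{n\log(2\tau)}}\le\Rad_n(\Theta_\rho,\cX_{\rm seq})\le\frac{C\sqrt{b_*}\,S\,\tau^{1/4}}{\sqrt n}\log^{9/4}(2b\tau n).
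\]
\end{corollary}

Finally, Theorem~\ref{thm:upper} fails without weight sharing.

\begin{proposition}[Time-dependent weights cost more]\label{prop:untied}
Let $p=1$, $n\ge T\ge2$ and $b\ge7+\log_2T$. Replace $W$ in \eqref{eq:rnn} by matrices $W_t$, each subject to the constraints placed on $W$. The resulting class has Rademacher complexity at least $cT^{3/2}/\sqrt{n\log(2T)}$ on $\cX_{\rm seq}$.
\end{proposition}

\section{Generalization bounds for weight-tied deep networks}
\label{sec:tied}

We now apply the analysis to networks that receive a single input and iterate one layer on it.

\subsection{Model and generalization bounds}

\paragraph{Model.}
Let $\cX_{\rm tied}\subseteq\cX_1$ consist of the sequences $(x_1,0,\dots,0)$ with $\|x_1\|\le1$. On this set, \eqref{eq:rnn} is the feedforward network
\[
x_1\mapsto\ip{v}{\sigma(W\sigma(W\cdots\sigma(Ux_1)))}
\]
with $T$ hidden layers. As in \citet{shamir2026}, the sample complexity $n(\varepsilon)$ is the least integer such that $\Rad_n(\Theta,\cX_{\rm tied})\le\varepsilon$ for all $n\ge n(\varepsilon)$.

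\paragraph{Statistical analysis.}
Here the output is bounded by one, so the dependence on $T$ reflects capacity alone.

\begin{corollary}[Sample complexity of weight-tied networks]\label{cor:tied}
For all $p\in(0,2]$ and $\varepsilon\in(0,1]$,
\[
n(\varepsilon)\le\frac{Cb_*T^{p/2}}{\varepsilon^{\max(2p,2)}}\log^4\frac{2bT}{\varepsilon}.
\]
If $\sigma$ is the ReLU, $b\ge\max(12,\log T)$ and $\varepsilon\le c/\sqrt{\log(2T)}$, then
\[
n(\varepsilon)\ge\frac{c\,T^{p/2}}{\varepsilon^2\log(2T)}.
\]
\end{corollary}

The lower bound uses neurons that are exactly linear on all sample points but one. A tanh neuron dissipates energy on every nonzero input, and this rules out such selectivity.

\begin{theorem}[Generalization bound for weight-tied tanh networks]\label{thm:tanh}
Let $\sigma=\tanh$. For all $p\in(0,2]$ and $\varepsilon\in(0,1]$,
\[
n(\varepsilon)\le\frac{Cb^3}{\varepsilon^8}\log^4\frac{2bT}{\varepsilon}.
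\]
The same bound holds with $\cX_1$ in place of $\cX_{\rm tied}$.
\end{theorem}

Under identical spectral and Frobenius constraints, the sample complexity is thus nearly linear in the depth for ReLU and at most polylogarithmic for tanh.

\subsection{Comparison with other bounds}

The table lists sample complexities for weight-tied networks in $\Theta^{\rm row}$ with $p=1$, omitting logarithms. The bounds of \citet{bartlett2017} and \citet{shamir2026} are applied by regarding the $T$ layers as unrelated. For the latter we use $\|W\|_F^2,\|U\|_F^2\le b$.

\begin{center}
\begin{tabular}{ll}
\toprule
Parameter counting at width and input dimension $d$ & $d^2/\varepsilon^2$\\
\citet{bartlett2017} & $b^2T^3/\varepsilon^2$\\
\citet{shamir2026} & $b^2T/\varepsilon^4$\\
Corollary~\ref{cor:tied}, upper bound & $b^{5/2}\sqrt T/\varepsilon^2$\\
Corollary~\ref{cor:tied}, lower bound for ReLU & $\sqrt T/\varepsilon^2$\\
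Theorem~\ref{thm:tanh}, for tanh & $b^3/\varepsilon^8$\\
\bottomrule
\end{tabular}
\end{center}

The two earlier norm-based bounds are more general than ours, since they allow untied layers and non-monotone activations. For tied layers, Corollary~\ref{cor:tied} attains the optimal powers of $T$ and $\varepsilon$ together. It pays an additional factor $\sqrt b$, which is absent in the column convention. For recurrent networks, Theorem~\ref{thm:upper} lowers the exponent of $T$ in the $(2,1)$-norm bound of \citet{chen2020} from at least $2$ to $5/4$.

\section{Conclusion}
\label{sec:conclusion}

Under spectral and $(2,1)$-norm constraints, the Rademacher complexity of ReLU recurrent networks is the output scale times the fourth root of the memory length, divided by $\sqrt n$. This holds up to logarithms and a polynomial in the norm budget. The exact dependence on that budget remains open, as does the exact exponent of $T$ for a small fixed budget. For $1<p\le2$ our upper and lower bounds differ in the power of $\varepsilon$. We also do not know the optimal exponent for tanh networks that receive a unit-norm input at every step.

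\begin{thebibliography}{99}\small
\bibitem[Bartlett et al.(2017)]{bartlett2017} P.~L. Bartlett, D.~J. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS}, 2017.
\bibitem[Bartlett and Mendelson(2002)]{bartlett2002} P.~L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{JMLR}, 2002.
\bibitem[Chen et al.(2020)]{chen2020} M. Chen, X. Li, and T. Zhao. On generalization bounds of a family of recurrent neural networks. \emph{AISTATS}, 2020.
\bibitem[Drineas et al.(2006)]{drineas2006} P. Drineas, R. Kannan, and M.~W. Mahoney. Fast Monte Carlo algorithms for matrices I: approximating matrix multiplication. \emph{SIAM J. Comput.}, 2006.
\bibitem[Farhat et al.(2015)]{farhat2015} C. Farhat, T. Chapman, and P. Avery. Structure-preserving, stability, and accuracy properties of the energy-conserving sampling and weighting method for the hyper reduction of nonlinear finite element dynamic models. \emph{Int. J. Numer. Methods Eng.}, 2015.
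\bibitem[Golowich et al.(2018)]{golowich2018} N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem[Hardt et al.(2016)]{hardt2016} M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem[Koiran and Sontag(1998)]{koiran1998} P. Koiran and E.~D. Sontag. Vapnik--Chervonenkis dimension of recurrent neural networks. \emph{Discrete Appl. Math.}, 1998.
\bibitem[Marion(2023)]{marion2023} P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. \emph{NeurIPS}, 2023.
\bibitem[Meunier et al.(2022)]{meunier2022} L. Meunier, B. Delattre, A. Araujo, and A. Allauzen. A dynamical system perspective for Lipschitz neural networks. \emph{ICML}, 2022.
\bibitem[Sellke(2023)]{sellke2023} M. Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992, 2023.
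\bibitem[Shamir(2026)]{shamir2026} O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
\bibitem[Spielman and Srivastava(2011)]{spielman2011} D.~A. Spielman and N. Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.}, 2011.
\bibitem[Tropp(2012)]{tropp2012} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem[Tu et al.(2020)]{tu2020} Z. Tu, F. He, and D. Tao. Understanding generalization in recurrent neural networks. \emph{ICLR}, 2020.
\bibitem[Vardi et al.(2022)]{vardi2022} G. Vardi, O. Shamir, and N. Srebro. The sample complexity of one-hidden-layer neural networks. \emph{NeurIPS}, 2022.
\bibitem[Vershynin(2018)]{vershynin2018} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Zhang et al.(2018)]{zhang2018} J. Zhang, Q. Lei, and I.~S. Dhillon. Stabilizing gradients for deep neural networks via efficient SVD parameterization. \emph{ICML}, 2018.
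\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\paragraph{Organization of the Appendix.}
Section~\ref{apx:tools} collects the tools we use. Section~\ref{apx:proofs} proves the results in the order in which they were stated.

\section{Preliminaries}
\label{apx:tools}

\paragraph{Normalization.}
Replacing $x$ by $x/R$ and $\sigma$ by $u\mapsto\sigma(Ru)/R$ divides all states and outputs by $R$, for networks and reduced models alike. The new activation satisfies the same assumptions, except that now $|\sigma(u)-\sigma_0(u)|\le Ru^2$. We make this replacement in the proofs of Propositions~\ref{prop:energy} to~\ref{prop:cover}, so that $\sum_t\|x_t\|\le1$ there.

\paragraph{Standard results.}
We use three known inequalities.
\begin{itemize}
\item \emph{Matrix Chernoff} \citep[Theorem 1.1]{tropp2012}. Let $X_j$ be independent positive semidefinite $k\times k$ matrices with $\|X_j\|\le1/\Lambda$ and $\sum_j\E X_j=I$. Then $\frac12I\preceq\sum_jX_j\preceq\frac32I$ with probability at least $1-2ke^{-\Lambda/12}$.
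\item \emph{Sudakov} \citep[Section 7.4]{vershynin2018}. A bounded subset $\mathcal K$ of a Euclidean space has an $\varepsilon$-net, contained in $\mathcal K$, of log-cardinality at most $C\varepsilon^{-2}(\E\sup_{z\in\mathcal K}\ip{g}{z})^2$, where $g$ is standard Gaussian.
\item \emph{Dudley} \citep[Lemma A.5]{bartlett2017}. If a class $\mathcal F$ is bounded by $R$, then for every $\alpha\in(0,1]$ its empirical Rademacher complexity is at most $4\alpha R+\frac{12R}{\sqrt n}\int_\alpha^1\sqrt{\log\cN(\mathcal F,uR)}\,du$.
\end{itemize}

\begin{lemma}[Stability of reduced models]\label{lem:stable}
Let $G$ be as in \eqref{eq:reduced} with $\sum_ju_ju_j^\top\preceq\frac32I$. For $y,e\in\R^k$, define $g$ by $G(y+e)-G(y)=e-g$, and let $\Delta=\ip{e}{g}$. Then $\Delta\ge0$ and $\|e-g\|\le\|e\|$. Moreover, for every $\nu\in\R^k$,
\begin{equation}\label{eq:stable}
\|e-g-\nu\|^2\le\|e\|^2-\tfrac14\Delta-2\ip{e}{\nu}+7\|\nu\|^2 .
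\end{equation}
\end{lemma}

\begin{proof}
We have $g=\sum_j\delta_ju_j$ with $\delta_j=\psi_{\lambda_j}(\ip{u_j}{y+e})-\psi_{\lambda_j}(\ip{u_j}{y})$. Each $\psi_{\lambda_j}$ is nondecreasing and $1$-Lipschitz, so $\delta_j\ip{u_j}{e}\ge\delta_j^2$. Hence $\|g\|^2\le\frac32\sum_j\delta_j^2\le\frac32\Delta$, and $\|e-g\|^2\le\|e\|^2-\Delta/2$. For \eqref{eq:stable}, expand the square and use
\[
\|g+\nu\|^2\le\tfrac76\|g\|^2+7\|\nu\|^2\le\tfrac74\Delta+7\|\nu\|^2 .\qedhere
\]
\end{proof}

\section{Proofs}
\label{apx:proofs}

\subsection{Proof of Proposition~\ref{prop:energy}}

Let $S_t=\sum_{s\le t}\|x_s\|$. Since $|\sigma(u)|\le|u|$, induction gives $\|h_t\|\le\|z_t\|\le S_t\le1$. Consequently
\[
\|z_t\|^2-\|Wh_{t-1}\|^2\le2S_{t-1}\|x_t\|+\|x_t\|^2=S_t^2-S_{t-1}^2 .
\]
Summing over $t$ and regrouping the terms gives
\[
\sum_{t=1}^T\big(\|z_t\|^2-\|h_t\|^2\big)+\sum_{t=0}^{T-1}\big(\|h_t\|^2-\|Wh_t\|^2\big)+\|h_T\|^2\le1,
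\]
and every summand is nonnegative. Both $\sigma(u)$ and $\psi(u)$ have the sign of $u$, so
\[
u^2-\sigma(u)^2=\psi(u)(u+\sigma(u))\ge u\psi(u)\ge\psi(u)^2 .
\]
The claims follow.

\subsection{Proof of Proposition~\ref{prop:rank}}

Expanding $h$ in the right singular vectors of $W$ shows that
\[
\|(W-W')h\|^2\le\frac{\varepsilon^2}{1-\varepsilon^2}\big(\|h\|^2-\|Wh\|^2\big).
\]
Let $h'_t$ be the states of the network $(W',U,v)$. The ranges of $W'$ and $W-W'$ are orthogonal. Therefore
\[
\|h_t-h_t'\|^2\le\|Wh_{t-1}-W'h'_{t-1}\|^2=\|W'(h_{t-1}-h'_{t-1})\|^2+\|(W-W')h_{t-1}\|^2 .
\]
Since $\|W'\|\le1$, summing and using Proposition~\ref{prop:energy} gives $\|h_T-h'_T\|^2\le\frac43\varepsilon^2$. Replacing $U$ by $U'$ then moves the final state by at most $\sum_t\|(U-U')x_t\|\le\varepsilon$. The total error is at most $3\varepsilon$.

\subsection{Proof of Proposition~\ref{prop:sample}}
\label{apx:sample}

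By Proposition~\ref{prop:rank}, it suffices to approximate $F'=F_{(W',U',v)}$. In this proof $h_t$ and $z_t$ refer to that network, and $\psi_{tj}=\psi(z_{t,j})$.

\paragraph{Step 1: low-dimensional form.}
Let $s_i\le1$ be the singular values of $W$. Concavity of $s\mapsto s^{p/2}$ gives
\[
\sum_is_i^p=\operatorname{tr}(W^\top W)^{p/2}\le\sum_j\big((W^\top W)_{jj}\big)^{p/2}=|W|^{\rm col}.
\]
The same holds for rows, and for $U$. Hence $W'$ and $U'$ have rank at most $b\varepsilon^{-p}$, we have $\|W'\|_F^2\le b$, and the singular values of $U'$ sum to at most $\beta$. Truncation is multiplication by an orthogonal projection, which can be taken on either side. It therefore increases no row norm and no column norm.

Let the columns of $Q$ be an orthonormal basis of the space spanned by $v$ and the ranges of $U'$, $W'$ and $W'^\top$. Choose the left singular vectors of $U'$ with nonzero singular value as its first columns. There are at most $k$ columns. Let $q_j$ be the $j$th row of $Q$, and set
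\[
A=Q^\top W'Q,\qquad B=Q^\top U',\qquad w=Q^\top v .
\]
The row norms of $B$ sum to at most $\beta$. Since $W'=QAQ^\top$ and $v=Qw$,
\begin{equation}\label{eq:rows}
\|Aq_j\|\le\|W_{:,j}\|,\qquad\|A^\top q_j\|\le\|W_{j,:}\|,\qquad\ip{w}{q_j}=v_j .
\end{equation}
For nonnegative weights $\omega=(\omega_j)$, put
\[
G_\omega(y)=y-\sum_j\omega_j\psi(\ip{q_j}{y})q_j .
\]
With all weights equal to one, $G_{\mathbf 1}(y)=Q^\top\sigma(Qy)$. It follows that $z_t=Qy_t$, where $y_0=0$ and $y_t=AG_{\mathbf 1}(y_{t-1})+Bx_t$, and that $F'(x)=\ip{w}{G_{\mathbf 1}(y_T)}$. Indices with $q_j=0$ play no role, and we discard them.

\paragraph{Step 2: sampling.}
Given scores $\zeta_j\ge0$, to be chosen below, let $\Lambda=12\log(20k)$ and
\[
\pi_j=\min(1,\zeta_j+\Lambda\|q_j\|^2).
\]
Independently for each $j$, set $\omega_j=1/\pi_j$ with probability $\pi_j$ and $\omega_j=0$ otherwise. By the matrix Chernoff bound, the event
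\[
\mathcal E=\Big\{\sum_j\omega_jq_jq_j^\top\preceq\tfrac32I\Big\}
\]
has probability at least $0.9$. To apply the bound, note that terms with $\pi_j<1$ have norm at most $1/\Lambda$, and split each deterministic term into equal pieces of norm at most $1/\Lambda$.

Let $\tilde y_t$ and $\tilde F$ be the states and output obtained by using $G_\omega$ in place of $G_{\mathbf 1}$. On $\mathcal E$, this is a reduced model, with $u_j=\sqrt{\omega_j}\,q_j$ and $\lambda_j=\omega_j^{-1/2}$ for the selected indices.

Fix an input. Let $e_t=\tilde y_t-y_t$ and
\[
\nu_t=\sum_j(\omega_j-1)\psi_{tj}q_j .
\]
Let $g_t$ and $\Delta_t$ be the quantities of Lemma~\ref{lem:stable} for $G_\omega$ at $(y_t,e_t)$. Then
\begin{equation}\label{eq:error}
e_1=0,\qquad e_{t+1}=A(e_t-g_t-\nu_t),\qquad\tilde F(x)-F'(x)=\ip{w}{e_T-g_T-\nu_T}.
\end{equation}
The numbers $\psi_{tj}$ come from the unsampled trajectory, so they do not depend on $\omega$. Thus, for every fixed matrix $N$,
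\begin{equation}\label{eq:variance}
\E\|N\nu_t\|^2=\sum_j\Big(\frac1{\pi_j}-1\Big)\psi_{tj}^2\|Nq_j\|^2,\qquad\text{where}\quad\zeta_j\Big(\frac1{\pi_j}-1\Big)\le1 .
\end{equation}
In Steps 3 and 4 we choose the scores and find a nonnegative random variable $Z(x)$ such that $\E Z(x)\le C\varepsilon^2$ and $|\tilde F(x)-F'(x)|^2\le Z(x)$ on $\mathcal E$.

\paragraph{Step 3: the column convention.}
Take $\zeta_j=(T\|W_{:,j}\|^2+v_j^2)/\varepsilon^2$. Then
\[
\sum_j\min(1,\zeta_j)\le\sum_j\zeta_j^{p/2}\le2bT^{p/2}\varepsilon^{-p}.
\]
On $\mathcal E$, Lemma~\ref{lem:stable} and \eqref{eq:error} give $\|e_{t+1}\|\le\|e_t\|+\|A\nu_t\|$. The output error is therefore at most $\sum_{t<T}\|A\nu_t\|+|\ip{w}{\nu_T}|$, and we may take
\[
Z(x)=2T\sum_{t<T}\|A\nu_t\|^2+2\ip{w}{\nu_T}^2 .
\]
By \eqref{eq:rows}, \eqref{eq:variance} and Proposition~\ref{prop:energy}, $\E Z(x)\le2\varepsilon^2\sum_{t,j}\psi_{tj}^2\le2\varepsilon^2$.

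\paragraph{Step 4: the row convention.}
Let $a_j^2=T\|W_{j,:}\|^2+\|U_{j,:}\|^2$ and take $\zeta_j=ba_j^2/\varepsilon^2$. Then
\[
\sum_j\min(1,\zeta_j)\le2b^{1+p/2}T^{p/2}\varepsilon^{-p}.
\]
Since $|\psi_{tj}|\le|z_{t,j}|\le\|W_{j,:}\|+\|U_{j,:}\|\|x_t\|$, we have $\sum_t\psi_{tj}^2\le2a_j^2$. Together with \eqref{eq:variance}, this gives the first bound below. The second follows from \eqref{eq:rows}, \eqref{eq:variance} and Proposition~\ref{prop:energy}:
\begin{equation}\label{eq:rowvar}
\sum_t\E\|N\nu_t\|^2\le\frac{2\varepsilon^2}{b}\|N\|_F^2,\qquad T\sum_t\E\|A^\top\nu_t\|^2\le\frac{\varepsilon^2}{b}.
\end{equation}

Let $P_L$ and $P_R$ be the orthogonal projections onto the left and right singular vectors of $A$ with singular value above $1/2$. Each has rank at most $4b$, and $P_LA=AP_R$. Let $\Pi$ be the orthogonal projection onto the span of $w$ and the ranges of $P_L$ and $P_R$. Its rank is at most $9b$. Define
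\[
f_t=e_t-g_t-\Pi\nu_t,\qquad V_t=\|P_Le_t\|^2+2\|(I-P_L)e_t\|^2 .
\]
By \eqref{eq:error}, $e_{t+1}=Af_t-A(I-\Pi)\nu_t$. Since $P_LA(I-\Pi)=AP_R(I-\Pi)=0$,
\[
\|P_Le_{t+1}\|\le\|P_Rf_t\|,\qquad\|(I-P_L)e_{t+1}\|\le\tfrac12\|(I-P_R)f_t\|+\|A(I-\Pi)\nu_t\| .
\]
Therefore
\begin{equation}\label{eq:lyap1}
V_{t+1}\le\|f_t\|^2+4\|A(I-\Pi)\nu_t\|^2 .
\end{equation}
Next, $P_L\Pi=P_L$ and $\|P_L\nu_t\|\le2\|A^\top\nu_t\|$, so
\begin{align*}
-2\ip{e_t}{\Pi\nu_t}&=-2\ip{P_Le_t}{P_L\nu_t}-2\ip{(I-P_L)e_t}{\Pi\nu_t}\\
&\le4\sqrt{V_t}\,\|A^\top\nu_t\|+\|(I-P_L)e_t\|^2+\|\Pi\nu_t\|^2 .
\end{align*}
On $\mathcal E$, inequality \eqref{eq:stable} with $\nu=\Pi\nu_t$ now yields
\begin{equation}\label{eq:lyap2}
\|f_t\|^2\le V_t+4\sqrt{V_t}\,\|A^\top\nu_t\|+8\|\Pi\nu_t\|^2 .
\end{equation}
Set
\[
Z_1=\sum_t\|A^\top\nu_t\|,\qquad Z_2=\sum_t\big(8\|\Pi\nu_t\|^2+4\|A(I-\Pi)\nu_t\|^2\big),\qquad V=\max_{t\le T}\max(V_t,\|f_t\|^2).
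\]
Chaining \eqref{eq:lyap1} and \eqref{eq:lyap2} from $V_1=0$ gives $V\le4\sqrt VZ_1+Z_2$, hence $V\le16Z_1^2+2Z_2$. Since $\Pi w=w$, the output error equals $\ip{w}{f_T}$, and its square is at most $V$. We may therefore take $Z(x)=16Z_1^2+2Z_2$. By Cauchy--Schwarz and \eqref{eq:rowvar},
\[
\E Z(x)\le\frac{16\varepsilon^2}{b}+\frac{4\varepsilon^2}{b}(72b+4b)\le320\varepsilon^2 .
\]

\paragraph{Step 5: choice of the weights.}
The expected number of selected indices is at most $\sum_j\min(1,\zeta_j)+\Lambda k$. By Markov's inequality, this number exceeds four times its expectation with probability at most $1/4$. The same holds for $\frac1n\sum_iZ(x^i)$. Since $\mathcal E$ has probability at least $0.9$, some outcome lies in $\mathcal E$ and satisfies both bounds. After padding with zeros, the corresponding $\tilde F$ belongs to $\cM(k,m,\beta)$ and satisfies $\|\tilde F-F'\|_n\le C\varepsilon$.

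\subsection{Proof of Proposition~\ref{prop:cover}}

By Lemma~\ref{lem:stable} and $G(0)=0$, every model in the class has $\|G(y_t)\|\le\|y_t\|\le1$. Also $\|u_j\|\le2$.

Let $0<\lambda'\le\lambda$ and $|s|\le2$. Since $\psi$ is $1$-Lipschitz and vanishes at zero, $|\psi_\lambda(s)-\psi_{\lambda'}(s)|\le2|s|(\lambda-\lambda')/\lambda$. Comparing both terms with $s-\sigma_0(s)$ gives the second bound $2R\lambda s^2$. The geometric mean of the two bounds yields
\[
|\psi_\lambda(s)-\psi_{\lambda'}(s)|\le6\sqrt{R(\lambda-\lambda')}.
\]

Consider two models in the class such that $\|A-A'\|$, $\|w-w'\|$ and all $\|u_j-u_j'\|$ are at most $\eta$, and all $|\lambda_j-\lambda_j'|$ are at most $\eta^2/R$. For $\|y\|\le1$, changing the three occurrences of the parameters in each term of $G$ one at a time gives
\[
\|G(y)-G'(y)\|\le m(2\eta+2\eta+12\eta)=16m\eta .
\]
By nonexpansiveness, the two outputs differ by at most
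\[
17mT\eta+\sum_t\|(B-B')x_t\| .
\]
Take $\eta=\varepsilon/(34mT)$. By the volume bound, the admissible parameters other than $B$ have a net at these precisions, made of admissible parameters, of log-cardinality at most $C(k^2+km)\log(2mTR/\varepsilon)$.

To cover $B$, let $\bar X$ be the matrix with columns $x_t^i/\sqrt{n\|x_t^i\|}$, for all $(i,t)$ with $x_t^i\ne0$. Then $\|\bar X\|_F\le1$, and Cauchy--Schwarz gives
\[
\frac1n\sum_i\Big(\sum_t\|(B-B')x_t^i\|\Big)^2\le\|(B-B')\bar X\|_F^2 .
\]
The Gaussian width of the set of admissible products $B\bar X$ is at most
\[
\beta\,\E\max_{l\le k}\|\bar Xg_l\|\le\beta\big(1+\sqrt{2\log k}\big),
\]
where the $g_l$ are standard Gaussian vectors and we used Gaussian concentration. Sudakov's inequality provides an $\varepsilon/2$-net of log-cardinality at most $C\beta^2\log(2k)/\varepsilon^2$. The product of the two nets is the required cover.

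\subsection{Proof of Theorem~\ref{thm:upper}}

Apply Proposition~\ref{prop:sample} at accuracy $c\varepsilon$, with $c$ small enough that the error is at most $\varepsilon R/2$. Apply Proposition~\ref{prop:cover} at accuracy $\varepsilon/2$. With $\Gamma=\log(2bTR/\varepsilon)$, we have
\[
k^2+km\le Cb_*T^{p/2}\varepsilon^{-2p}\,\Gamma,\qquad\frac{\beta^2}{\varepsilon^2}\le\frac{Cb^2}{\varepsilon^{\max(2p,2)}},
\]
and both logarithms in Proposition~\ref{prop:cover} are at most $C\Gamma$. This proves \eqref{eq:entropy}.

For $p\le1$, apply Dudley's inequality with $\alpha=n^{-1/2}$. The integrand is at most $C\sqrt{b_*}\,T^{p/4}\log(2bTRn)/u$, which gives the second claim. The third follows from $\cX_{\rm seq}\subseteq\cX_T$.

\subsection{Proof of Proposition~\ref{prop:memory}}
\label{apx:memory}

\paragraph{Inputs.}
Let $D=\min(\lfloor b\rfloor-4,\,1+\lceil\log_2(2\tau)\rceil)$ and $K=D+3$. By the volume bound, the unit ball of $\R^{D-1}$ contains $m$ points at mutual distances at least $m^{-1/(D-1)}$. Lifting them to a hemisphere gives unit vectors $a_1,\dots,a_m\in\R^D$ with
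\[
\ip{a_i}{a_j}\le1-\eta\quad(i\ne j),\qquad\eta=\tfrac12m^{-2/(D-1)} .
\]
Either $D-1\ge b/2$ or $D-1\ge\log_2m$. In both cases $\eta\ge\tau^{-2p/b}/8$.

In $\R^K=\R\times\R\times\R^D\times\R$, define the unit vectors
\[
\bar x_i=\frac{(\sqrt{2K},\,1,\,a_i,\,0)}{\sqrt{2K+2}},\qquad
g_i=\frac{(0,\,1-\eta/2,\,-a_i,\,1)}{\sqrt{2+(1-\eta/2)^2}},\qquad o=(0,0,0,1).
\]
Direct computation shows that $\ip{g_j}{\bar x_i}>0$ for $j\ne i$, that $\ip{g_j}{g_i}\ge0$ for all $i,j$, and that $\ip{g_i}{\bar x_i}=-\kappa$ for some $\kappa>0$ independent of $i$. Set
\[
\gamma_0=\kappa\ip{g_i}{o}\ge\frac{\eta}{6\sqrt{2K+2}} .
\]
This number does not depend on $i$ and satisfies the stated lower bound.

\paragraph{Network.}
Let $\mu=1/\tau$, so that $\mu m\le1$. Let $O$ be an orthogonal $K\times K$ matrix whose first column is $(1,\dots,1)/\sqrt K$. Given $J$, define a linear map $E$ by
\[
Ey=\Big(O\big(I-\mu\textstyle\sum_{j\in J}g_jg_j^\top\big)^{1/2}y,\ \ \big(\sqrt\mu\,\ip{g_j}{y}\big)_{j\in J}\Big).
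\]
Then $E^\top E=I$. Take $W=EE^\top$, $U=E$ and $v=Eo$, all of norm one.

The first $K$ rows of $E$ have norm at most one and the others have norm $\sqrt\mu$. Hence
\[
|E|^{\rm row}\le K+m\mu^{p/2}\le K+1\le b .
\]
The $j$th row and the $j$th column of $W$ have the same norm as the $j$th row of $E$, and $|v_j|$ is at most this norm. Also $|U|^{\rm col}=K$. Thus $\theta_J=(W,U,v)$ lies in $\Theta^{\rm col}\cap\Theta^{\rm row}$.

\paragraph{Trajectories.}
We have $z_t=Ey_t$, where $y_t=E^\top h_{t-1}+x_t$. Consider the convex cone
\[
\mathcal C_i=\{\alpha(\bar x_i+sg_i):\ \alpha\ge0,\ 0\le s\le\kappa\}.
\]
Let $y\in\mathcal C_i$. Then $\ip{g_i}{y}\le0$, and $\ip{g_j}{y}\ge0$ for $j\ne i$.

Write $y=(y^{(1)},y')$, where $y^{(1)}$ is the first coordinate. Adding $sg_i$ to $\bar x_i$ preserves the first coordinate and does not increase the norm, so $\|y'\|\le y^{(1)}/\sqrt K$. The square root in the definition of $E$ acts as the identity on the first coordinate and as a contraction on the others. Each of the first $K$ entries of $Ey$ is therefore at least $y^{(1)}/\sqrt K-\|y'\|\ge0$.

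It follows that the ReLU changes only the entry of $Ey$ indexed by $i$, if there is one, and sets it to zero. Hence
\begin{equation}\label{eq:cone}
E^\top\sigma(Ey)=\big(I-\mu\mathbf 1_{i\in J}\,g_ig_i^\top\big)y,\qquad y\in\mathcal C_i .
\end{equation}
This map sends $\mathcal C_i$ into itself. For the input $x_t=\alpha_t\bar x_i$, induction gives $y_t\in\mathcal C_i$ for all $t$, and
\[
E^\top h_T=\sum_t\alpha_t\big(I-\mu\mathbf 1_{i\in J}\,g_ig_i^\top\big)^{T-t+1}\bar x_i .
\]
We have $(I-\mu g_ig_i^\top)^s\bar x_i=\bar x_i+\kappa(1-(1-\mu)^s)g_i$ and $\ip{o}{\bar x_i}=0$. Taking the inner product with $o$ concludes the proof.

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that the networks in a class realize every pattern in $\{0,\gamma\}^m$ on $m\le n$ inputs. Repeat each input $l=\lfloor n/m\rfloor\ge n/(2m)$ times, and complete the sample with zero sequences. Khintchine's inequality gives $\E(\xi_1+\dots+\xi_l)_+\ge\frac12\sqrt{l/2}$. Therefore
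\begin{equation}\label{eq:shatter}
\Rad_n\ge\frac{\gamma m}{2n}\sqrt{\frac l2}\ge\frac\gamma4\sqrt{\frac mn}.
\end{equation}
Apply Proposition~\ref{prop:memory} with $\tau=T$ and $\alpha_t=1$. For $1\le s\le\tau$,
\begin{equation}\label{eq:ramp}
1-(1-1/\tau)^s\ge1-e^{-s/\tau}\ge\frac s{2\tau}.
\end{equation}
Thus $\gamma\ge\gamma_0T/4$. Since $m\ge T^{p/2}/2$, inequality \eqref{eq:shatter} proves the theorem.

\subsection{Proof of Corollary~\ref{cor:rho}}

Positive homogeneity gives
\[
F_{(\rho W,U,v)}(x)=F_{(W,U,v)}\big((\rho^{T-t}x_t)_t\big)=S\,F_{(W,U,v)}\big((\rho^{T-t}x_t/S)_t\big),
\]
and the last sequence lies in $\cX_1$.

For the upper bound, let $T'=\min(T,\lceil\tau\log(2n)\rceil)$. If $T'<T$, discard the first $T-T'$ inputs. For $n\ge2$ this case requires $\tau=1/(1-\rho)$, so the output changes by at most $\rho^{T'}S\le S/(2n)$. Theorem~\ref{thm:upper} with length $T'$ and $R=1$ then gives the claim. For $n=1$ the trivial bound $S$ suffices.

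For the lower bound, apply Proposition~\ref{prop:memory} with $\alpha_t=\rho^{T-t}$. The assumption on $b$ gives $\gamma_0\ge c/\sqrt{\log(2\tau)}$. By \eqref{eq:shatter}, it remains to show that
\[
\sum_{s=0}^{T-1}\rho^s\big(1-(1-1/\tau)^{s+1}\big)\ge cS .
\]
If $\rho\ge1$, both factors are nondecreasing in $s$. Chebyshev's sum inequality and \eqref{eq:ramp} then give the lower bound $S/4$. If $1/2\le\rho<1$, then $S\le\tau$, and $\rho^s\ge1/4$ for $s\le\tau$. By \eqref{eq:ramp}, the terms with $s+1\le\tau$ sum to at least $\tau/32$.

\subsection{Proof of Proposition~\ref{prop:untied}}

Use the vectors of Section~\ref{apx:memory} with $m=\lfloor T/2\rfloor$ and $D=1+\lceil\log_2(2T)\rceil$. Then $\eta\ge1/8$ and $K+1\le b$. Let $E^{(j)}$ be the map $E$ built with $\mu=1$ and the single vector $g_j$. Let $E^{(0)}y=(Oy,0)$. These are isometries from $\R^K$ to $\R^{K+1}$.

Given $J$, set $E_t=E^{(j)}$ if $t=T-m+j$ with $j\in J$, and $E_t=E^{(0)}$ otherwise. Take
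\[
W_t=E_tE_{t-1}^\top,\qquad U=E^{(0)},\qquad v=E_To .
\]
These matrices have spectral norm one and at most $b$ rows and columns, so they satisfy the constraints.

Feed $x_t=\bar x_i$ for $t\le T-m$ and $x_t=0$ afterwards. By \eqref{eq:cone}, $E_t^\top h_t=t\bar x_i$ for $t\le T-m$. After that time, this vector changes only at step $T-m+i$, and only if $i\in J$, in which case it is multiplied by $I-g_ig_i^\top$. The output is therefore $(T-m)\gamma_0\mathbf 1_{i\in J}$, and \eqref{eq:shatter} concludes the proof.

\subsection{Proof of Corollary~\ref{cor:tied}}
\label{apx:tied}

Suppose that, on every sample, the log-covering number at each radius $u\le1$ is at most $Hu^{-q}\log^2(2bT/u)$, where $H\ge1$ and $2\le q\le8$. Dudley's inequality with $\alpha=\varepsilon/8$ gives
\[
\Rad_n\le\frac\varepsilon2+C\sqrt{\frac Hn}\,\varepsilon^{1-q/2}\log^2\frac{2bT}{\varepsilon}.
\]
Hence
\begin{equation}\label{eq:entropy-to-n}
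n(\varepsilon)\le CH\varepsilon^{-q}\log^4(2bT/\varepsilon).
\end{equation}
The upper bound follows from \eqref{eq:entropy} with $R=1$.

For the lower bound, apply Proposition~\ref{prop:memory} with $\tau=T$, $\alpha_1=1$ and $\alpha_t=0$ for $t>1$. Then \eqref{eq:shatter} holds with $m=\lfloor T^{p/2}\rfloor$ and $\gamma\ge\gamma_0/2\ge c/\sqrt{\log(2T)}$. If $\varepsilon\le\gamma/8$, the integer $n=\lfloor\gamma^2m/(32\varepsilon^2)\rfloor$ is at least $m$ and satisfies $\Rad_n>\varepsilon$. Therefore $n(\varepsilon)\ge\gamma^2m/(32\varepsilon^2)$.

\subsection{Proof of Theorem~\ref{thm:tanh}}

All rows and columns have norm at most one, so the classes increase with $p$. We may therefore take $p=2$ and $k=\lceil4b/\varepsilon^2\rceil$, with $\varepsilon\le1/2$. Inputs lie in $\cX_1$. We follow Steps 1 and 2 of Section~\ref{apx:sample} with different sampling probabilities.

\paragraph{Sampling.}
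Write $\circ$ for the entrywise product. Let the columns of $\tilde Q$ be an orthonormal basis of the span of all vectors $(Qy)\circ(Qy')$. There are at most $k^2$ columns. Let $\tilde q_j$ be the rows of $\tilde Q$, and take
\[
\pi_j=\min\Big(1,\ \big(\varepsilon^{-2}+12\log(20k^2)\big)\big(\|q_j\|^2+\|\tilde q_j\|^2\big)\Big).
\]
The expected number of selected indices is at most $Ck^2(\varepsilon^{-2}+\log(2k))$. By two applications of the matrix Chernoff bound, with probability at least $0.8$,
\begin{equation}\label{eq:twoevents}
\sum_j\omega_jq_jq_j^\top\preceq\tfrac32I\qquad\text{and}\qquad\sum_j\omega_j\tilde q_j\tilde q_j^\top\succeq\tfrac12I .
\end{equation}

\paragraph{Dissipation absorbs the coherent error.}
Here $\psi'=\tanh^2$. Let $|z|\le1$ and consider any interval with $z$ as an endpoint. At least one third of it lies outside $(-|z|/2,|z|/2)$, and $\tanh^2(z/2)\ge z^2/5$. The average of $\psi'$ over the interval is therefore at least $z^2/15$.

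We have $|z_{t,j}|\le1$, and the vector $r_t=(Qe_t)\circ z_t$ lies in the range of $\tilde Q$. On the event \eqref{eq:twoevents}, it follows that
\[
\Delta_t=\sum_j\omega_j\ip{q_j}{e_t}\big(\psi(z_{t,j}+\ip{q_j}{e_t})-\psi(z_{t,j})\big)\ge\frac1{15}\sum_j\omega_jr_{t,j}^2\ge\frac{\|r_t\|^2}{30}.
\]
Let $\kappa_{tj}=\psi_{tj}/z_{t,j}$, with $\kappa_{tj}=0$ if $z_{t,j}=0$. Set $\tilde\nu_t=\sum_j(\omega_j-1)\kappa_{tj}\tilde q_j$. Since $r_t=\tilde Q\tilde Q^\top r_t$,
\[
\ip{e_t}{\nu_t}=\sum_j(\omega_j-1)\kappa_{tj}r_{t,j}=\ip{\tilde Q^\top r_t}{\tilde\nu_t}.
\]
Consequently
\[
-\tfrac14\Delta_t-2\ip{e_t}{\nu_t}\le-\frac{\|r_t\|^2}{120}+2\|r_t\|\|\tilde\nu_t\|\le120\|\tilde\nu_t\|^2 .
\]
Combining this with \eqref{eq:stable} and \eqref{eq:error}, we obtain, on the event \eqref{eq:twoevents},
\[
|\tilde F(x)-F'(x)|^2\le Z(x):=\sum_{t=1}^T\big(120\|\tilde\nu_t\|^2+7\|\nu_t\|^2\big).
\]
Since $0\le\kappa_{tj}\le z_{t,j}^2/3$, we have $\kappa_{tj}^2\le z_{t,j}\psi_{tj}/3$. The variance computation in \eqref{eq:variance} and Proposition~\ref{prop:energy} give
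\[
\E Z(x)\le\varepsilon^2\sum_{t,j}\big(120\kappa_{tj}^2+7\psi_{tj}^2\big)\le47\varepsilon^2 .
\]

\paragraph{Conclusion.}
As in Step 5 of Section~\ref{apx:sample}, every network in the class is within $C\varepsilon$, in the norm $\|\cdot\|_n$, of a model in $\cM(k,m,b/\varepsilon)$ with $m\le Ck^2(\varepsilon^{-2}+\log(2k))$. After rescaling $\varepsilon$ by a constant, Proposition~\ref{prop:cover} gives, for all $\varepsilon\in(0,1]$,
\[
\log\cN(\{F_\theta:\theta\in\Theta\},\varepsilon)\le\frac{Cb^3}{\varepsilon^8}\log^2\frac{2bT}{\varepsilon}.
\]
The theorem follows from \eqref{eq:entropy-to-n} with $q=8$.

\end{document}
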